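# AN EXACT TEST FOR CLASSIFYING AN INDIVIDUAL INTO ONE OF TWO NORMAL GROUPS WITH A COMMON COVARIANCE MATRIX, AND ITS OPTIMUM PROPERTIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a patient is declared healthy or ill on the strength of several measurements, one of the two possible mistakes often has to be held to a stated frequency α. The other should then be made as rare as possible. If the two populations are known, the lemma of Neyman and Pearson says how. Usually they are known only through samples, of sizes $N_1$ and $N_2$.

Wald[1] posed this problem for two $p$-variate normal populations with a common covariance matrix. He substituted estimates in the most powerful region, solved the problem for large samples, and studied the exact distribution of his statistic. That distribution involves the unknown parameters. It therefore gives no region of the prescribed size, and it does not tell whether another statistic would do better.

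Later work simplified the distribution and expanded it asymptotically. This led to Anderson's cut-off point, whose size is $\alpha+O(N^{-2})$ for fixed $p$, where $N=N_1+N_2$.[2] Optimum properties were found for other rules, notably the maximum likelihood rule, but these rules do not have a prescribed size.[3] Recent methods bound the error conditionally on the samples with high probability, either by splitting the sample or asymptotically.[4] Permutation methods give exact size for any statistic, but leave the statistic to be chosen.[5]

We return to Wald's model, with $N_1,N_2\ge2$ and $1\le p\le N-2$. We give an explicit test whose size is exactly α for all values of the parameters, and prove three things about it.

(a) It is uniformly most powerful among the affine invariant tests of exact size α (Theorem 1).

(b) Almost nothing can be gained over a range of alternatives by giving up both invariance and exact size. Suppose that $N_1$, $N_2$ and $N-p$ are at least a fixed fraction of $N$, and fix an interval of distances between the populations. No test of size at most α can exceed our power by more than an exponentially small amount at all pairs of populations with distance in that interval (Theorem 2).

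(c) For given sample sizes the test is admissible among all tests if and only if $4\le p\le N-4$. Here we assume $\alpha<\frac12$ when $p=1$ (Theorem 3).

Result (a) is a short application of conditioning on a complete sufficient statistic. I have not found it stated for this problem, but the same reasoning is used in regression with instrumental variables.[6] The main work lies in (b) and (c). The prior distributions of Kiefer and Schwartz[3] give Bayes solutions whose boundaries are straight lines in the plane of two statistics, whereas exact size forces a curved boundary. We show that positive mixtures of these priors can follow the curve locally with an exponentially small error.

[1] A. Wald, *Annals of Math. Stat.*, Vol. 15 (1944), pp. 145–162.

[2] T. W. Anderson, *Psychometrika*, Vol. 16 (1951); R. Sitgreaves, *Annals of Math. Stat.*, Vol. 23 (1952); M. Okamoto, *ibid.*, Vol. 34 (1963); T. W. Anderson, *Annals of Stat.*, Vol. 1 (1973).

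[3] C. R. Rao, *Annals of Math. Stat.*, Vol. 25 (1954); S. Das Gupta, *ibid.*, Vol. 36 (1965), pp. 1174–1184; J. Kiefer and R. Schwartz, *ibid.*, Vol. 36 (1965), pp. 747–770.

[4] X. Tong, Y. Feng and J. J. Li, *Science Advances*, Vol. 4 (2018); J. Wang, L. Xia, Z. Bao and X. Tong, "Non-splitting Neyman–Pearson classifiers," arXiv:2112.00329.

[5] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic Learning in a Random World*, 2005; L. Dümbgen, B.-W. Igl and A. Munk, "P-values for classification," *Electronic J. Stat.*, Vol. 2 (2008).

[6] M. J. Moreira, *Econometrica*, Vol. 71 (2003); D. W. K. Andrews, M. J. Moreira and J. H. Stock, *ibid.*, Vol. 74 (2006). Admissibility in that model, within the class of invariant similar tests, is treated by V. Chernozhukov, C. Hansen and M. Jansson, *Econometric Theory*, Vol. 25 (2009). Conditioning of this kind appears in discriminant analysis in E. J. Williams, *Biometrika*, Vol. 39 (1952).

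**2. Statement of the problem.** Let $\pi_1$ and $\pi_2$ be $p$-variate normal populations with means μ and ν and the same non-singular covariance matrix Σ, all unknown. Their distance Δ is given by
$$\Delta^2=(\nu-\mu)'\Sigma^{-1}(\nu-\mu).$$
We observe $x_1,\dots,x_{N_1}$ from $\pi_1$, $y_1,\dots,y_{N_2}$ from $\pi_2$, and one further vector $z$, all independent. The hypothesis $H_i$ states that $z$ comes from $\pi_i$. Put $q=N-p$. Throughout we assume
$$N_1,N_2\ge2,\qquad p\ge1,\qquad q\ge2,\qquad 0<\alpha<1 .$$
The condition $q\ge2$ is the one under which the pooled sample covariance matrix can be inverted.

A *test* is a measurable function ψ of the $N+1$ observations with values in $[0,1]$, namely the probability of rejecting $H_1$. Its *size* and *power* at a pair $(\pi_1,\pi_2)$ are its expected values under $H_1$ and $H_2$. As in Wald's paper, these expectations extend over all the observations.

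A test is *similar* if its size is α at every pair. It is *invariant* if it is unchanged when the same non-singular affine map is applied to every observation. It is *admissible* if no test has size as small and power as large at every pair, with a strict inequality somewhere.

**3. The proposed critical region.** Write the observations as the rows of a matrix, and multiply on the left by an orthogonal matrix whose last row is proportional to $(1,\dots,1)$. We obtain an $N\times p$ matrix $X$ and a last row $x_0$. The rows are independent and normal with covariance matrix Σ.

Under $H_i$, the centered indicator of the observations belonging to $\pi_2$ is carried into a vector $k_iu_i$, where $u_i$ is a unit vector of $\mathbb R^N$. Thus
$$EX=k_iu_i(\nu-\mu)',\qquad k_1^2=\frac{(N_1+1)N_2}{N+1},\qquad k_2^2=\frac{N_1(N_2+1)}{N+1}.$$
The quantities $Ex_0$ and $\nu-\mu$ vary freely. The cosine κ and the sine σ of the angle between $u_1$ and $u_2$ are positive, and
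$$\kappa^2=\frac{N_1N_2}{(N_1+1)(N_2+1)},\qquad \sigma^2=\frac{N+1}{(N_1+1)(N_2+1)}. \tag{1}$$

Let $L$ be the space spanned by the columns of $X$, and let $P$ be the orthogonal projection on $L$. Two sets of data with the same $p$-dimensional $L$ differ by an affine map. Hence an invariant test is, almost everywhere, a function of $L$. Put
$$m_1=u_1'Pu_1,\qquad m_2=u_2'Pu_2,\qquad m_3=u_1'Pu_2 .$$
These correspond to the quantities in Wald's geometric interpretation, with his two perpendicular axes replaced by the directions of the two hypotheses. In practical terms, $m_i$ is the squared multiple correlation between group membership and the $p$ measurements when $z$ is counted as a member of $\pi_i$.

Denote by $Q$ the uniform distribution on the $p$-dimensional subspaces of $\mathbb R^N$, and by $w(t)$ the beta density with parameters $p/2,\ q/2$. Let ξ and β be independent variates. The first has density proportional to $(1-\xi^2)^{(N-4)/2}$ on $(-1,1)$. The second has the beta distribution with parameters $(p-1)/2,\ (q-1)/2$, and is zero if $p=1$.

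LEMMA 1. *Under $H_i$ the density of $L$ with respect to $Q$ is $\ell(k_i^2\Delta^2,m_i)$, where*
$$\ell(\lambda,t)=e^{-\lambda/2}\sum_{j\ge0}\frac{(N/2)_j}{(p/2)_j}\frac{(\lambda t/2)^j}{j!} \tag{2}$$
*and $(a)_j=a(a+1)\cdots(a+j-1)$. Under $Q$, and under $H_1$, the conditional distribution of $(m_2,m_3)$ given $m_1=t$ is that of*
$$\begin{aligned}m_2&=(\kappa\sqrt t+\sigma\sqrt{1-t}\,\xi)^2+\sigma^2(1-\xi^2)\beta,\\ m_3&=\sqrt t\,(\kappa\sqrt t+\sigma\sqrt{1-t}\,\xi).\end{aligned} \tag{3}$$

Formula (2) is essentially that of Sitgreaves.[2]

PROOF. A space $L$ with $m_i=t\in(0,1)$ is spanned by a vector $\sqrt t\,u_i+\sqrt{1-t}\,e$, where $e$ is a unit vector perpendicular to $u_i$, together with a $(p-1)$-dimensional space $L'$ perpendicular to $u_i$ and $e$. So the orthogonal maps fixing $u_i$ act transitively on these spaces. They preserve both $Q$ and the distribution of $L$ under $H_i$. The conditional distribution of $L$ given $m_i$ is therefore the same in the two cases.

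By the distribution of Hotelling's statistic, $m_i/(1-m_i)$ is distributed under $H_i$ as a ratio $\chi_p^2(\lambda)/\chi_q^2$ of independent variates, with non-centrality $\lambda=k_i^2\Delta^2$. So $m_i$ has density $\ell(\lambda,t)w(t)$. Under $Q$ it has density $w(t)$. This proves (2).

For (3) we may fix $L$ and replace $u_2$ by $\kappa u_1+\sigma U$, where $U$ is uniform on the unit sphere perpendicular to $u_1$. Then $\xi=e'U$, and the projection of $U$ on $L'$ has squared length $(1-\xi^2)\beta$. This proves Lemma 1.

For $0<t<1$ the variate $m_2$ in (3) has a continuous distribution whose support is an interval. Let $c(t)$ be the number which it exceeds with probability α. This is a continuous function of $t$ and involves no unknown parameter. The proposed test φ has the critical region
$$m_2>c(m_1). \tag{4}$$

THEOREM 1. *The test φ is invariant and similar. Any invariant similar test which is not almost everywhere equal to φ has strictly smaller power at every pair with $\Delta>0$.*

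PROOF. Invariance is clear, and similarity follows from Lemma 1. Let ψ be invariant and similar. Then $E_Q[(\psi-\alpha)\ell(\lambda,m_1)]=0$ for all $\lambda\ge0$. By (2), $E_Q[(\psi-\alpha)m_1^j]=0$ for all $j$, and so $E_Q(\psi\mid m_1)=\alpha$. With $\lambda=k_2^2\Delta^2$, the difference of the powers can therefore be written
$$E_Q\big[(\varphi-\psi)\{\ell(\lambda,m_2)-\ell(\lambda,c(m_1))\}\big].$$
Since $\ell(\lambda,t)$ is strictly increasing in $t$, the integrand is non-negative. It is positive at almost every point where $\psi\ne\varphi$. This proves Theorem 1.

In particular, φ is at least as powerful as Hotelling's test based on $z-\bar x$, and as any invariant test made similar by splitting or permuting the samples. Its power cannot decrease when either sample is enlarged.

The same statistic is best if validity is demanded without normality.[7] Consider the invariant tests which reject with probability at most α whenever $z,x_1,\dots,x_{N_1}$ are exchangeable given the $y$'s. The average of such a test over the rearrangements of these $N_1+1$ vectors is at most α. Rearrangements preserve $Q$. So the power at a normal pair is the $Q$-expectation of the average of $\psi\,\ell(\lambda,m_2)$ over the rearrangements. For every Δ, this is maximized by the permutation test which rejects for the fraction α of rearrangements with the largest $m_2$, randomizing on the boundary.

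[7] This is the argument of E. L. Lehmann and C. Stein, *Annals of Math. Stat.*, Vol. 20 (1949). For optimality relative to a prior distribution, see P. Hoff, *Bernoulli*, Vol. 29 (2023).

**4. Comparison with arbitrary tests when the samples are large.** We now drop invariance and similarity. We shall bound the power of an arbitrary test by means of a nearly least favorable pair of prior distributions.[8] The starting point is the construction of Kiefer and Schwartz.[3] Put
$$Z(g)=\int_0^1e^{gt}w(t)\,dt .$$

LEMMA 2. *There is a probability distribution $M$ on the sample space, equivalent to Lebesgue measure, under which $L$ has the distribution $Q$, and which has the following property. For $i=1,2$ and $g\ge0$ there is a prior distribution $\Pi_{i,g}$ under which the data, given $H_i$, have density $e^{gm_i}/Z(g)$ with respect to $M$. Under this prior $k_i^2\Delta^2=2g\tau$, where τ has density $e^{g\tau}w(\tau)/Z(g)$.*

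PROOF. For $\eta\in\mathbb R^p$ put
$$\Sigma^{-1}=I+\eta\eta',\qquad k_i(\nu-\mu)=\sqrt{2g}\,\Sigma\eta,\qquad \tau=\eta'\Sigma\eta=\frac{|\eta|^2}{1+|\eta|^2}.$$
Give η a density proportional to $(1+|\eta|^2)^{-N/2}e^{g\tau}$. Polar coordinates show that τ has the stated density.

Given η, let $Ex_0$ be normal with mean zero and covariance matrix $I-\Sigma$. Then $x_0$ is standard normal and independent of $(\eta,X)$. The joint density of η and $X$ is proportional to
$$\exp\{-\tfrac12\operatorname{tr}X'X-\tfrac12|X\eta|^2+\sqrt{2g}\,u_i'X\eta\}.$$
Its integral over η is proportional to
$$e^{-\frac12\operatorname{tr}X'X}\,|X'X|^{-1/2}\,e^{gm_i}.$$
Take for $M$ the distribution obtained when $g=0$. It is invariant under orthogonal maps of $\mathbb R^N$, so that $L$ is uniform. This proves Lemma 2.

By mixing over $g$ we can produce any positive combination of the functions $e^{gm_i}$. The next lemma, proved by the saddle point method, shows how much freedom this gives.

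LEMMA 3. *There is an absolute constant $n_0$ with the following property. Let $y_0$ be real, let $r,v>0$, and suppose that $n=vr^2\ge n_0$. Let $F$ be holomorphic in $|y-y_0|<5r$, real for real $y$, and such that $|F''-v|\le v/100$. Then there is a finite positive measure ρ on the interval $|h-F'(y_0)|\le2vr$ such that*
$$\Big|\int e^{h(y-y_0)}\rho(dh)-e^{F(y)}\Big|\le e^{-n/10}\,e^{F(y_0)+F'(y_0)(y-y_0)} \tag{5}$$
*for all real $y$ with $|y-y_0|\le r/4$.*

PROOF. After subtracting a linear function and changing the scale, we may suppose that $y_0=0$, $r=1$ and $F=nf$, where $f(0)=f'(0)=0$ and $|f''-1|\le1/100$. For real $|x|\le1$, Taylor's formula gives
$$f(\zeta)=f(x)+f'(x)(\zeta-x)+\tfrac12(\zeta-x)^2(1+\theta),\qquad|\theta|\le\tfrac1{100}. \tag{6}$$
Let $\Gamma_x$ be the polygonal path through $-3i,\ x-3i,\ x+3i,\ 3i$. Put $h_\pm=nf'(\pm1)$, and for $h_-\le h\le h_+$ put
$$k(h)=\frac1{2\pi i}\int_{\Gamma_x}e^{nf(\zeta)-h\zeta}\,d\zeta .$$
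This does not depend on $x$. On the horizontal sides $\operatorname{Re}f\le-3.95$ and $|h\operatorname{Re}\zeta|\le1.01n$, so the integrand is at most $e^{-2n}$ in modulus.

Choose $x$ so that $h=nf'(x)$, and let $k_+(h)$ be the contribution of the vertical side. It is real by symmetry. By (6) it is a positive multiple of
$$\int_{-3}^3e^{-u(1+\theta)}\,ds,\qquad u=ns^2/2 .$$
Since $|e^{-u(1+\theta)}-e^{-u}|\le ue^{-0.99u}/100$, this integral is positive for large $n$. We take $\rho(dh)=k_+(h)\,dh$ on $[h_-,h_+]$.

Replacing $k_+$ by $k$ changes the integral in (5) by $O(e^{-n})$. Moreover
$$\int_{h_-}^{h_+}e^{hy}k(h)\,dh=\frac1{2\pi i}\int_{\Gamma_1}e^{nf(\zeta)}\,\frac{e^{h_-(y-\zeta)}-e^{h_+(y-\zeta)}}{\zeta-y}\,d\zeta .$$
Move the term containing $h_-$ to $\Gamma_{-1}$. This produces the residue $e^{nf(y)}$. The two integrals which remain are $O(e^{-n/5})$. Indeed their horizontal sides contribute $O(e^{-n})$. On their vertical sides the real part of the exponent is, by (6), at most
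$$n\{f(\pm1)-f'(\pm1)(\pm1-y)\}\le n\,(0.505-0.99\cdot0.75)<-n/5 .$$
All the implied constants are absolute. This proves Lemma 3.

LEMMA 4. *Let $N_1,N_2\ge\varepsilon N$, and let $T$ be a compact subset of $(0,1)$. There are constants $K,r_0>0$, depending only on $\varepsilon,\alpha,T$, such that the following holds for all large $N$, uniformly in $p$. The function $N(c(t)-t)$ is bounded by $K$ on $(0,1)$. For every $t_0\in T$ it has a holomorphic extension to $|t-t_0|<r_0$, also bounded by $K$.*

PROOF. By (1), $N\sigma^2$ lies between two positive constants. Put $\xi=V/\sqrt N$ and $m_2=t+Y/N$. Then (3) becomes
$$Y=2\kappa\sigma\sqrt{Nt(1-t)}\;V+N\sigma^2(\beta-t)+\sigma^2(1-t-\beta)V^2. \tag{7}$$
Since $EV^2=N/(N-1)$, the expectation $E|Y|$ is bounded. The first assertion follows.

For real $t$ near $T$ and large $N$, the right side of (7) is increasing in $V$ on $|V|\le\sqrt N$. Hence the distribution function of $Y$ is
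$$E_\beta\,G_N\big(V(t,Y,\beta)\big), \tag{8}$$
where $G_N$ is the distribution function of $V$ and $V(t,Y,\beta)$ is the root of (7) of smaller modulus.

The coefficient of $V^2$ in (7) is $O(1/N)$. So this root is holomorphic and bounded for complex $t$ in a fixed disc about $t_0$ and bounded complex $Y$, uniformly in $\beta\in[0,1]$. At real points its derivative in $Y$ exceeds a positive constant. Further, $G_N'$ is proportional to $(1-V^2/N)^{(N-4)/2}$, and tends to the normal density uniformly on bounded complex sets.

Thus (8) is holomorphic and bounded in a polydisc of fixed size about the point $(t_0,N(c(t_0)-t_0))$. Its derivative in $Y$ at that point exceeds a positive constant. The implicit function theorem, with Cauchy's estimates, solves the equation "(8) equals $1-\alpha$" in a disc of fixed radius. This proves Lemma 4.

THEOREM 2. *Let $\varepsilon>0$ and $0<\Delta_-<\Delta_+$. There are constants $K,\gamma>0$, depending only on $\varepsilon,\alpha,\Delta_-,\Delta_+$, such that the following holds whenever $N_1,N_2,N-p\ge\varepsilon N$. Let ψ be any test whose size is at most $\alpha+\delta$, where $\delta\ge0$, at all pairs with $\Delta_-\le\Delta\le\Delta_+$. Then at some such pair*
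$$\text{power of }\psi\ \le\ \text{power of }\varphi+K(\delta+e^{-\gamma N}).$$

PROOF. We may suppose that $N$ is large. The constants $K,\gamma$ may change from line to line. Let $\Delta_0$ be the midpoint of the interval, and put
$$\lambda=k_1^2\Delta_0^2,\qquad t_0=\frac{p-1+\lambda}{N-2+\lambda},\qquad g_0=\frac{\lambda}{2t_0},\qquad v=\frac N{200}.$$
Then $t_0$ stays in a compact subset of $(0,1)$, and $g_0$ is of exact order $N$. Also $k_2^2/k_1^2\to1$. We can therefore fix $r>0$, independent of $N$, such that $6r<r_0$, $3vr<g_0$, and for $i=1,2$
$$\Delta_-^2\le\frac{2(g_0+h)\tau}{k_i^2}\le\Delta_+^2\qquad\text{if }|h|\le3vr,\ \ |\tau-t_0|\le r/8. \tag{9}$$

Let $\omega(dt)=e^{g_0t}w(t)\,dt/Z(g_0)$. The function
$$\tfrac12(p-1)\log t+\tfrac12(q-1)\log(1-t)+g_0t$$
has its maximum at $t_0$. Its second derivative is at most $-(N-2)/2$ everywhere, and is $O(N)$ near $t_0$. Hence
$$\omega(dt)\le K\sqrt N\,e^{-N(t-t_0)^2/4}\,\frac{dt}{\sqrt{t(1-t)}} .$$
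For $|t-t_0|>r/8$ we have $3vr|t-t_0|\le0.12\,N(t-t_0)^2$. It follows that
$$\int_{|t-t_0|>r/8}e^{3vr|t-t_0|}\,\omega(dt)\le Ke^{-\gamma N},\qquad\int e^{v(t-t_0)^2/2}\,\omega(dt)\le K. \tag{10}$$

Now put
$$F_2(t)=\tfrac12v(t-t_0)^2,\qquad F_1(t)=F_2(c(t))+g_0(c(t)-t).$$
By Lemma 4, $F_1-F_2$ and its first two derivatives are bounded in $|t-t_0|<5r$. So Lemma 3 applies to both functions. It gives positive measures $\rho_1,\rho_2$ on $|h|\le3vr$ whose transforms $A_i(t)=\int e^{h(t-t_0)}\rho_i(dh)$ satisfy
$$|A_i(t)-e^{F_i(t)}|\le Ke^{-\gamma N}\qquad(|t-t_0|\le r/4). \tag{11}$$
In particular $A_i(t_0)\le K$, and hence $A_i(t)\le Ke^{3vr|t-t_0|}$ for all $t$. We use (11) for $|t-t_0|\le r/8$ and (10) elsewhere, together with $|c(t)-t|\le K/N$. This gives
$$\int\big|A_2(c(t))\,e^{g_0(c(t)-t)}-A_1(t)\big|\,\omega(dt)\le Ke^{-\gamma N}. \tag{12}$$

Consider the finite positive measures on the parameters
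$$\Lambda_i=\int e^{-ht_0}\,\frac{Z(g_0+h)}{Z(g_0)}\;\Pi_{i,g_0+h}\;\rho_i(dh).$$
By Lemma 2, the $\Lambda_i$-mixture of the distributions under $H_i$ has density $A_i(m_i)e^{g_0m_i}/Z(g_0)$ with respect to $M$. The variable τ is distributed according to $A_i(\tau)\,\omega(d\tau)$. From (9), (10) and (11) we obtain three facts:

- Each $\Lambda_i$ gives mass at most $Ke^{-\gamma N}$ to the pairs with Δ outside $[\Delta_-,\Delta_+]$.
- The total mass of $\Lambda_1$ is at most $K$.
- $\Lambda_2$ gives mass at least $\frac12$ to the pairs with Δ inside this interval.

The function $A_2(t)e^{g_0t}$ is increasing, since $g_0+h>0$. Also $\psi-\varphi\le0$ where $m_2>c(m_1)$, and $\psi-\varphi\ge0$ elsewhere. Therefore
$$\begin{aligned}\frac{E_M[(\psi-\varphi)A_2(m_2)e^{g_0m_2}]}{Z(g_0)}&\le\frac{E_M[(\psi-\varphi)A_2(c(m_1))e^{g_0c(m_1)}]}{Z(g_0)}\\&\le\frac{E_M[(\psi-\varphi)A_1(m_1)e^{g_0m_1}]}{Z(g_0)}+Ke^{-\gamma N},\end{aligned}$$
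where the second step is (12). The last fraction is the $\Lambda_1$-integral of the size of ψ minus α, so it is at most $K(\delta+e^{-\gamma N})$. The left side is the $\Lambda_2$-integral of the difference of the powers. Hence the $\Lambda_2$-average of this difference over the pairs with $\Delta_-\le\Delta\le\Delta_+$ is at most $K(\delta+e^{-\gamma N})$. This proves Theorem 2.

For invariant tests the theorem gives optimality to every order of an asymptotic expansion. Keep its assumptions on $N_1,N_2,p$, and fix $j\ge0$. Suppose that, uniformly on an interval of distances, a sequence of invariant tests has size at most $\alpha+o(N^{-j})$, and that its power minus that of φ is $N^{-j}\{d(\Delta)+o(1)\}$ with $d$ continuous. Then $d\le0$ throughout the interval. Otherwise the theorem would fail on a subinterval.

The limiting power is easily found. Let $N_i/N\to n_i>0$ and $p/N\to p_0<1$, with $\Delta>0$ fixed, and let $z_\alpha$ be the upper α point of the normal distribution Φ. Under $H_2$, $m_2$ tends in probability to
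$$t=\frac{p_0+n_1n_2\Delta^2}{1+n_1n_2\Delta^2}.$$
By symmetry, (7) also gives the distribution of $N(m_1-m_2)$ conditionally on $m_2$. This tends to a normal distribution with mean $a_0=(p_0-t)/(n_1n_2)$ and variance $b_0^2=4t(1-t)/(n_1n_2)$. Likewise $N(c(m_1)-m_1)\to a_0+b_0z_\alpha$. So the power tends to
$$\Phi\Big(-\frac{2a_0}{b_0}-z_\alpha\Big)=\Phi\left(\Delta^2\sqrt{\frac{1-p_0}{\Delta^2+p_0/(n_1n_2)}}-z_\alpha\right).$$
For $p_0=0$ this is the power available when the populations are known. For $p_0>0$ the reduced distance is the one found by Deev and Raudys for the linear discriminant function.[9]

[8] For this use of approximately least favorable distributions, see G. Elliott, U. K. Müller and M. W. Watson, *Econometrica*, Vol. 83 (2015).

[9] See Š. Raudys and D. M. Young, *J. Multivariate Analysis*, Vol. 89 (2004).

**5. Admissibility for samples of a given size.** We now ask whether the test can be improved at all. The answer depends on the shape of the curve $y=c(t)$, for which we need four lemmas.

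Suppose first that $p\ge2$. For $0<t,y<1$ put $a=\sqrt{ty}$ and $b=\sqrt{(1-t)(1-y)}$, so that $a+b\le1$. For two perpendicular axes, the $2\times2$ matrix $B$ of the projection $P$ has under $Q$ the matrix beta density, which is proportional to $|B|^{(p-3)/2}|I-B|^{(q-3)/2}$. This is Lemma 8 of Wald's paper. A linear change to the axes $u_1,u_2$ shows that the density of $(m_1,m_2,m_3)$ at $(t,y,x)$ is a constant $K_0$ times
$$(a^2-x^2)^{(p-3)/2}\,\{b^2-(\kappa-x)^2\}^{(q-3)/2},\qquad|x|<a,\quad|\kappa-x|<b. \tag{13}$$

Let $I_0(t,y)$ be the integral of (13) over $x$. Let $I_1(t,y)$ be the integral of (13) multiplied by $x(\kappa-x)$. We have $I_0>0$ precisely on the open set $\mathcal D$ where $a+b>\kappa$, and the points $(t,c(t))$ lie in $\mathcal D$. By (3), $c$ extends continuously to $t=1$, and $\kappa^2<c(1)<1$.

LEMMA 5. *Let $p\ge2$. Near any point of the curve at which $I_0$ and $I_1$ are continuous in a neighborhood, $c$ is continuously differentiable and*
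$$c'(t)=\frac{I_1(t,c(t))}{t(1-t)\,I_0(t,c(t))}. \tag{14}$$
*Moreover $c$ is analytic at $t=1$, and $c'(1)$ has the sign of $(p-2)\kappa^2-c(1)$.*

PROOF. Differentiating (3) with ξ and β fixed, we find
$$\frac{\partial m_2}{\partial t}=\frac{m_3(\kappa-m_3)}{t(1-t)}.$$
Let $H(t,y)$ be the conditional distribution function of $m_2$. Differentiating the expectation of a smooth function of $m_2$ shows that, in the sense of distributions,
$$\frac{\partial H}{\partial y}=\frac{K_0I_0}{w(t)},\qquad\frac{\partial H}{\partial t}=-\frac{K_0I_1}{t(1-t)\,w(t)}.$$
These are ordinary derivatives on any open set where the right sides are continuous. Then (14) follows from $H(t,c(t))=1-\alpha$.

Near $(1,c(1))$ we have $a>\kappa+b$. Put
$$J(x)=x(a^2-x^2)^{(p-3)/2}$$
for $|x|<a$, and $J(x)=0$ otherwise. The substitution $x=\kappa-bs$ gives
$$\begin{aligned}I_0&=b^{q-2}\int_{-1}^1(1-s^2)^{(q-3)/2}\{a^2-(\kappa-bs)^2\}^{(p-3)/2}\,ds,\\ I_1&=b^{q-1}\int_{-1}^1s(1-s^2)^{(q-3)/2}J(\kappa-bs)\,ds.\end{aligned}$$
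The first integral is even in $b$ and the second is odd. Hence $I_1/(b^2I_0)$ is analytic in $(a^2,b^2)$, and therefore in $(t,y)$, near $(1,c(1))$. At that point it has the sign of
$$-J'(\kappa)=(a^2-\kappa^2)^{(p-5)/2}\{(p-2)\kappa^2-a^2\},\qquad a^2=c(1).$$
Since $b^2/(1-t)=1-y$, equation (14) is an analytic differential equation near $(1,c(1))$. This proves Lemma 5.

LEMMA 6. *If $p,q\ge4$, then $c'(t)>0$ for $0<t\le1$.*

PROOF. Here $N\ge8$, so that $(N_1-1)(N_2-1)\ge2$. By (1) this means $2\kappa^2\ge1$, and Lemma 5 gives $c'(1)>0$. The exponents in (13) are positive, so $I_0$ and $I_1$ are continuous. It remains to show that $I_1>0$ on $\mathcal D$.

If $a,b\le\kappa$, then $0<x<\kappa$ throughout the range of integration, and the assertion is clear.

Suppose that $a>\kappa$. Then $b<1-\kappa<\kappa$, and
$$I_1=\int_0^bs(b^2-s^2)^{(q-3)/2}\{J(\kappa-s)-J(\kappa+s)\}\,ds .$$
We have $J(\kappa-s)>0$, so the expression in braces is positive if $\kappa+s\ge a$. Otherwise put $X_\pm=(\kappa\pm s)^2$. Then
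$$J(\kappa\pm s)^2=X_\pm(a^2-X_\pm)\cdot(a^2-X_\pm)^{p-4}.$$
The second factor is at least as large at $X_-$ as at $X_+$. For the first factor we have
$$X_-(a^2-X_-)-X_+(a^2-X_+)=(X_+-X_-)(X_++X_--a^2)>0,$$
because $X_++X_->2\kappa^2\ge1\ge a^2$. Hence $I_1>0$.

The case $b>\kappa$ follows on exchanging $(a,p,x)$ with $(b,q,\kappa-x)$. This proves Lemma 6.

The curve need not be analytic where $|a-b|=\kappa$, since a limit of integration changes its form there. The following weaker property is enough. For $p,q\ge4$ and $0<t^*\le1$, define $s(u)$ by
$$c(t^*-s(u))=c(t^*)-u,\qquad0\le u<c(t^*)-c(0+). \tag{15}$$

LEMMA 7. *Let $p,q\ge4$ and $0<t^*\le1$. For some $\delta>0$, the function $s(u)$ extends holomorphically to the sector $0<|u|<\delta$, $|\arg u|<\pi+\delta$ of the Riemann surface of the logarithm. As $u\to0$ in this sector, $s(u)/u$ tends uniformly to $\chi_0=1/c'(t^*)$.*

PROOF. Put $y^*=c(t^*)$. If $t^*=1$, the assertion follows from Lemmas 5 and 6. Suppose that $t^*<1$ and $|a-b|\ne\kappa$ at $(t^*,y^*)$. Mapping the range of integration linearly onto $[0,1]$ shows that $I_0,I_1$ are analytic near this point. So $c$ is analytic at $t^*$ by (14), and the assertion follows again.

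There remains the case $a-b=\kappa$; the case $b-a=\kappa$ is symmetric to it. The function $a-b$ has positive partial derivatives in $t$ and $y$. By Lemma 6, the analytic function
$$W(t,y)=\frac{\kappa+b-a}{a+b-\kappa}$$
therefore vanishes at $t^*$ with a negative derivative along the curve. In particular $W>0$ on the curve just to the left of $t^*$. Where $W>0$ near $(t^*,y^*)$, the range of $x$ is $(\kappa-b,\,a)$. The substitution $x=a-(a+b-\kappa)\zeta$ then gives
$$I_j=\int_0^1\zeta^{(p-3)/2}(\zeta+W)^{(q-3)/2}(1-\zeta)^{(q-3)/2}\,G_j(t,y,\zeta)\,d\zeta, \tag{16}$$
where $G_j$ is holomorphic near $\{(t^*,y^*)\}\times[0,1]$.

Regard $W$ in (16) as a separate small variable. The integral is holomorphic for $|\arg W|<\pi$. By bending the path so that it leaves the origin at a small angle $\pm2\delta$, we continue it to $|\arg W|<\pi+2\delta$. The exponents are positive, so the continued integral tends to $I_j(t^*,y^*)$ as $(t,y,W)\to(t^*,y^*,0)$ in this region.

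Now put $t=t^*-u\chi$ and $y=y^*-u$, where $|\chi-\chi_0|<2\epsilon$ and $|\arg u|<\pi+\delta$. If ε and $|u|$ are small, then $W/u$ is close to a positive constant, so that $|\arg W|<\pi+2\delta$. Thus
$$R(u,\chi)=t(1-t)\,I_0/I_1$$
is holomorphic there, and tends uniformly to $\chi_0$ as $u\to0$. Restrict $|u|$ so that $|R-\chi_0|\le\epsilon/2$. Cauchy's estimate then gives $|\partial R/\partial\chi|\le\frac12$ for $|\chi-\chi_0|\le\epsilon$. Consequently the map
$$\chi(u)\longmapsto\int_0^1R\big(\theta u,\chi(\theta u)\big)\,d\theta$$
is a contraction on the holomorphic functions in the sector which satisfy $|\chi-\chi_0|\le\epsilon$. Its fixed point tends to $\chi_0$ as $u\to0$.

By (14), $s(u)/u$ satisfies the same fixed point equation for small positive $u$. The contraction estimate shows that the two functions agree there. Decreasing δ if necessary, we obtain Lemma 7.

LEMMA 8. *Let $p,q\ge4$ and $0<t^*\le1$. There is a $\gamma>0$, and for all large $n$ a finite positive measure $\rho_n$ on $[0,\infty)$, such that*
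$$\Big|\int e^{-hu}\rho_n(dh)-e^{-n\sqrt{s(u)}}\Big|\le e^{-\gamma n} \tag{17}$$
*throughout the range of $u$ in* (15).

PROOF. Put $S(u)=\sqrt{s(\epsilon u)/(\chi_0\epsilon)}$. By Lemma 7, $S(u)/\sqrt u\to1$ as $\epsilon\to0$, uniformly for $0<|u|\le1$, $|\arg u|\le\pi$. Apply Cauchy's formula to $S(u)/u$ in the unit disc cut along the negative axis. This gives $S=S_1+S_2$, where
$$S_1(u)=\frac1\pi\int_0^1\frac u{x+u}\,\operatorname{Im}S(xe^{i\pi})\,\frac{dx}x,\qquad S_2(u)=\sum_{j\ge1}s_ju^j,$$
and the real coefficients $s_j$ are
$$s_j=\frac1{2\pi}\int_{-\pi}^{\pi}S(e^{i\theta})\,e^{-ij\theta}\,d\theta .$$
As $\epsilon\to0$ we have $s_1\to2/\pi$ and $s_2\to-2/(3\pi)$. Fix ε so small that $s_1>0>s_2$ and $\operatorname{Im}S(xe^{i\pi})>0$ for $0<x\le1$.

Then $S_1(0)=0$ and $S_1'$ is completely monotone on $(0,\infty)$. Hence $e^{-nS_1(u)}$ is the Laplace transform of a probability distribution on $[0,\infty)$.[10]

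Next apply Lemma 3 to $F(y)=-nS_2(-y)$, with $y_0=0$ and $v=2n|s_2|$. Take $r$ fixed, and so small that the condition on $F''$ holds and $4|s_2|r<s_1$. We obtain a positive measure on $[0,\infty)$. Its Laplace transform differs from $e^{-nS_2(u)}$ by an exponentially small amount for $0\le u\le r/4$.

Convolve the two measures, and undo the changes of scale in $u$ and $n$. This gives (17) on some interval $0\le u\le u_0$. Both terms in (17) are positive and non-increasing in $u$, and both are exponentially small at $u_0$. So (17) holds on the whole range with a smaller γ. This proves Lemma 8.

We can now settle the question of admissibility. The use of distant alternatives goes back to Birnbaum and Stein,[11] who needed supporting planes of a convex region. Lemma 8 takes the place of convexity.

THEOREM 3. *Let $N_1,N_2\ge2$, $1\le p\le N-2$ and $0<\alpha<1$, with $\alpha<\frac12$ if $p=1$. Then φ is admissible among all tests if and only if*
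$$4\le p\le N-4 .$$
*In this range, any test whose size is at most α and whose power is at least that of φ, at every pair, equals φ almost everywhere. Outside this range there is an invariant test which has size less than α and power greater than that of φ at every pair with $\Delta>0$, and the same size and power as φ when $\Delta=0$.*

PROOF. Let $p,q\ge4$, and let ψ have size at most α and power at least that of φ at every pair. By Lemma 2,
$$E_M[(\varphi-\psi)e^{gm_1}]\ge0,\qquad E_M[(\varphi-\psi)e^{hm_2}]\le0\qquad(g,h\ge0). \tag{18}$$
The product $(\varphi-\psi)(m_2-c(m_1))$ is never negative. So the second inequality implies
$$E_M\Big[|\varphi-\psi|\,\big|e^{hm_2}-e^{hc(m_1)}\big|\Big]\le-E_M\big[(\varphi-\psi)e^{hc(m_1)}\big]. \tag{19}$$

Suppose that the set $\{\psi\ne\varphi\}$ has positive measure. Let $t^*\in(0,1]$ be the essential supremum of $m_1$ on it. All the expectations below are taken over this set. With the measures of Lemma 8, put
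$$B_n(y)=\int e^{h(y-c(t^*))}\rho_n(dh).$$
This function is non-decreasing, and may be infinite for $y>c(t^*)$. By (17),
$$\big|B_n(c(t))-e^{-n\sqrt{t^*-t}}\big|\le e^{-\gamma n}\qquad(0<t\le t^*). \tag{20}$$

The function $e^{-n\sqrt s}$ is the Laplace transform of a probability distribution on $[0,\infty)$.[10] So the first inequality of (18) gives
$$E_M\big[(\varphi-\psi)\,e^{-n\sqrt{t^*-m_1}}\big]\ge0 .$$
Multiply (19) by $e^{-hc(t^*)}$ and integrate with respect to $\rho_n$. The order of integration may be changed, since the integrand is non-negative on the left and bounded on the right. Using (20) and the last inequality, we obtain
$$E_M\Big[|\varphi-\psi|\,\big|B_n(m_2)-B_n(c(m_1))\big|\Big]\le e^{-\gamma n}. \tag{21}$$

Choose $0<\epsilon<\min(\gamma^2,t^*/2)$. The events $m_1=t^*$ and $m_2=c(m_1)$ have measure zero. By the definition of $t^*$, there are therefore a number $\epsilon'\in(0,\epsilon)$ and a set of positive measure on which
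$$|\varphi-\psi|>\epsilon',\qquad t^*-\epsilon<m_1<t^*-\epsilon',\qquad m_2\notin[c(m_1-\epsilon'),\,c(m_1+\epsilon')].$$
On this set, the monotonicity of $B_n$ and (20) give, for all large $n$,
$$\begin{aligned}|B_n(m_2)-B_n(c(m_1))|&\ge\min_\pm\big|B_n(c(m_1\pm\epsilon'))-B_n(c(m_1))\big|\\&\ge\tfrac12e^{-n\sqrt\epsilon}-2e^{-\gamma n}.\end{aligned}$$
Since $\sqrt\epsilon<\gamma$, this contradicts (21) as $n\to\infty$. Hence $\psi=\varphi$ almost everywhere, and φ is admissible.

Now let $p\le3$ or $q\le3$. We first show that $c$ is strictly decreasing on some interval, along which the curve lies in the interior of the support of $(m_1,m_2)$. There are three cases.

- If $p=2$ or $3$, Lemma 5 gives $c'(1)<0$, because $c(1)>\kappa^2$.
- If $p\ge2$ and $q=2$ or $3$, pass from $L$ to its orthogonal complement. This replaces $p,\ m_i,\ \alpha,\ c(t)$ by $q,\ 1-m_i,\ 1-\alpha,\ 1-c(1-t)$. The preceding case then shows that $c$ decreases near $0$.
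- If $p=1$, then for $t$ near 1 formula (3) gives $\sqrt{c(t)}=\kappa\sqrt t+\sigma\sqrt{1-t}\,\xi_\alpha$, where $\xi_\alpha$ is the upper α point of ξ. Since $\alpha<\frac12$ we have $0<\xi_\alpha<1$, so $c$ decreases near 1.

In each case choose $t_1<t_2$ close together in this interval, and choose $y_1,y_2$ with
$$c(t_2)<y_2<y_1<c(t_1).$$
The point $(t_1,y_1)$ lies in the region of acceptance, and $(t_2,y_2)$ lies in the critical region. Surround them by small rectangles $R_1,R_2$, contained in the respective regions and of equal positive $Q$-measure. Take them so small that every point of $R_1$ has a smaller $m_1$ and a larger $m_2$ than every point of $R_2$.

Add $R_1$ to the critical region and remove $R_2$. For $\lambda>0$ the function $\ell(\lambda,t)$ is strictly increasing in $t$. By Lemma 1, the exchange strictly lowers the size and strictly raises the power whenever $\Delta>0$. It changes neither when $\Delta=0$. This proves Theorem 3.

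Under the assumptions of Theorem 3, Theorems 1 and 3 together determine all the tests which are at once invariant, similar and admissible. If $4\le p\le N-4$ there is exactly one, up to sets of measure zero, namely (4). Otherwise there is none.
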